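# Hidden Causes, Inclusion and Equivalence in Nonparametric Stationary Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which causal graphs can account for the stationary distribution of a nonlinear diffusion whose true graph is unknown and may contain cycles and unobserved nodes. For generic drifts, hidden causes are detectable. Suppose that a set of observed variables does not split into independent parts and has an explanation in which no variable is driven by all the others. Then it has no cause outside itself, and the explanation is the true one. From this we derive a polynomial-time graphical criterion that decides, for every directed acyclic graph (DAG) on the observed nodes, whether it explains the observed distribution. We also prove an analogue of Meek's Conjecture: one nonparametric DAG model is contained in another if and only if the first graph can be turned into the second by edge insertions and reversals of a specified kind. This determines the equivalence classes of all such models.

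## 1. Introduction

When each unit can be measured only once, as in single-cell experiments, a causal system is often modeled by the stationary distribution of a diffusion whose drift is sparse according to a directed graph (Varando and Hansen, 2020; Lorch et al., 2024). To learn the graph, one must know which graphs can produce the same distribution. Conditional independence says little here, since the only independences a graph imposes come from nodes with no common ancestor (Boege et al., 2025). For linear drifts, Améndola et al. (2025) showed that two fully observed DAGs define the same Gaussian model exactly when they are related by reversals of *super-covered* edges. Identifiability of linear coefficients on a given graph has been studied both without hidden nodes (Dettling et al., 2023) and with them (Garcez Vicente and Salehkaleybar, 2026). For nonlinear drifts, Schwank and Drton (2026a) proved that the drift is identifiable when the graph is a known, fully observed DAG. Their subsequent work on cycles also takes the graph as known and asks whether this can be relaxed, noting that genericity is more subtle in the nonlinear case (Schwank and Drton, 2026b, Section 5).

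We address this question with no knowledge of the graph and without assuming that all variables are observed. We show that hidden causes are generically detectable (Theorem 8), and we determine exactly which DAGs explain a partially observed system (Theorem 11). We then characterize inclusion and equivalence for all nonparametric DAG models (Theorem 14). This last result is the counterpart for diffusions of Meek's Conjecture and of the covered edge characterization of Markov equivalence (Meek, 1997; Chickering, 1995, 2002). The main technical step shows that perturbing mechanisms of just two variables can move the derivatives of a marginal density independently at all points of a finite grid.

## 2. Results

Let $\mathcal G$ be a directed graph on a finite node set $V$, with cycles allowed. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Each node is its own ancestor and descendant, and $\mathrm{Pa}(v)=\mathrm{pa}(v)\cup\{v\}$. The subgraph induced on $A$ is $\mathcal G[A]$, and $\subseteq$ between graphs refers to edge sets. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. A node $v$ is a *hub* of a graph if $\mathrm{Pa}(v)$ is its entire node set. In particular, a one-node graph has a hub.

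Two nodes of a DAG are joined by a trek exactly when they have a common ancestor, and these pairs form its *unconditional dependence graph* $\mathcal U$ (Markham et al., 2022, Theorem 1). We define $\mathcal U$ by common ancestors for every directed graph. The *blocks* of $A$ are the connected components of $\mathcal U[A]$, and $A$ is *linked* if it has exactly one block. Distinct blocks have disjoint ancestor sets, and $A$ is ancestral if and only if its blocks are. Each set $\mathrm{an}(v)$ is connected in the skeleton, and no edge joins two disjoint ancestral sets. Hence a nonempty $A$ is linked if and only if the skeleton of $\mathcal G[\mathrm{an}(A)]$ is connected.

We consider diffusions $dX_t=g(X_t)\,dt+\sqrt2\,d\mathbb W_t$, where $\mathbb W$ is a standard Brownian motion. Any known constant diagonal noise reduces to this case by rescaling coordinates. The stationary Fokker–Planck equation is
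$$\Delta p=\operatorname{div}(gp).\tag{1}$$
If $g$ is smooth and $p$ is a probability solution with $gp$ integrable, then $p$ is stationary for the diffusion and is the only probability solution (Bogachev et al., 2015, Chapters 4–5). We write $p_A$ for the marginal of $p$ on $A$. The letter $c$, with or without indices, denotes positive constants.

**Definition 1.** A density $p$ is *regular* if it is smooth and positive, $p(x)\le c_1e^{-c_2|x|^2}$, and $|\partial^\alpha p(x)|\le c_\alpha(1+|x|)^{|\alpha|}p(x)$ for all $\alpha$. A *drift for $p$* is a smooth vector field $g$ satisfying (1) such that $gp$ is a Schwartz function. It *respects* $\mathcal G$ if each $g_v$ depends only on $x_{\mathrm{Pa}(v)}$. The *model* $\mathcal M(\mathcal G)$ is the set of regular densities that have a drift respecting $\mathcal G$.

Call a smooth vector field $f$ *tame* if all its derivatives of positive order are bounded and $x\cdot f(x)\le c_0-c|x|^2$. The corresponding diffusion is ergodic. Its stationary density is smooth and positive, and $\mathbb E\,e^{c'|X|^2}$ is bounded in terms of $c_0$, $c$ and the dimension (Khasminskii, 2012, Chapter 4; Bogachev et al., 2015, Chapters 1–2).

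**Lemma 2.**

1. The stationary density $p$ of a tame $f$ is regular, $f$ is a drift for $p$, and every Schwartz solution of (1) with $g=f$ is a multiple of $p$. If tame fields with common constants converge to $f$ locally uniformly, their stationary densities converge to $p$ in the Schwartz space.
2. Marginals of a regular density are regular, and for every $m\ge0$,
$$\mathbb E\big[(1+|X|)^m\mid X_A=y\big]\le c_m(1+|y|)^m.\tag{2}$$
3. Let $p$ be regular with a drift $g$ respecting $\mathcal G$. If $W$ is ancestral, then $g_W$ is a drift for $p_W$. Every marginal $p_A$ is the product of the marginals on the blocks of $A$.

**Proof.** Rescale (1) to the ball of radius $\varrho=(1+|x|)^{-1}$ about $x$. The coefficients and their derivatives become bounded uniformly in $x$. Interior elliptic estimates then give, for every solution $u$,
$$|\partial^\alpha u(x)|\le c_\alpha\,\varrho^{-|V|-|\alpha|}\int_{|x'-x|<\varrho}|u(x')|\,dx'.\tag{3}$$
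This also holds for complex drifts with the same derivative bounds. For $u=p$, the exponential moment yields the Gaussian upper bound, and Harnack's inequality bounds the integral by $c\varrho^{|V|}p(x)$. Thus $p$ is regular and $fp$ is Schwartz.

Under common constants, the densities form a bounded, hence relatively compact, subset of the Schwartz space. Every limit point is a probability solution for $f$, and so equals $p$. If $u$ is a Schwartz solution and $P_t$ is the transition semigroup, then $\int uP_t\varphi$ is constant in $t$ for $\varphi\in C_c^\infty$. Ergodicity gives $u=(\int u)p$.

For part 2, the bound on $\nabla\log p$ gives a Gaussian lower bound on $p$, and hence on $p_A$. For a large constant $L$, the region $|x|>L(1+|y|)$ therefore contributes a bounded amount to the left side of (2). This proves (2). Integrating the bounds in Definition 1 now shows that $p_A$ is regular.

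For part 3, integrating (1) over the coordinates outside $W$ gives the first claim. Let $W_1,\dots,W_m$ be the ancestor sets of the blocks of $A$, and let $W$ be their disjoint union. Both $p_W$ and $\prod_kp_{W_k}$ are probability solutions for $g_W$, so they coincide. ∎

We next specify what generic means. Fix a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_v)$. Let $\mathcal F=\prod_vC_b^\infty(\mathbb R^{\mathrm{Pa}(v)})$, where $C_b^\infty$ is the Fréchet space of functions that are bounded together with all their derivatives. Let $\mathcal F_c$ consist of those $h\in\mathcal F$ for which each $h_v$ has compact support in $\mathbb R^{\mathrm{Pa}(v)}$. The field
$$f^h(x)=-\Lambda x+h(x)$$
is tame, so its stationary density $p^h$ lies in $\mathcal M(\mathcal G)$.

**Definition 3.** A *witness* is a continuous function $\Psi:\mathcal F\to\mathbb R$ that is real analytic on every finite-dimensional affine subspace and is nonzero somewhere on $\mathcal F_c$. A subset of $\mathcal F$ is *generic* if it is the set on which countably many given witnesses are all nonzero.

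Analyticity along lines makes the zero set of a witness nowhere dense, so generic sets are residual.

They also have probability one under natural random drifts. Let $h=\sum_m\zeta_m\phi_m$ converge almost surely in $\mathcal F$, where the $\zeta_m$ are independent with densities and the closed span of the $\phi_m$ contains $\mathcal F_c$. Given a witness $\Psi$, choose a finite combination $\phi$ of the $\phi_m$ with $\Psi(\phi)\ne0$. Then $\Psi(\phi+\sum_{m>n}\zeta_m\phi_m)\neq0$ with probability tending to one as $n\to\infty$. For large $n$, on that event $\Psi(h)$ is a nonzero analytic function of $\zeta_1,\dots,\zeta_n$, and so is almost surely nonzero.

### 2.1 Detection of Hidden Causes

We begin with the response of a marginal density to a perturbation of a linear drift. Let $B$ be a matrix indexed by a set $W$, with $B+B^\top$ positive definite. The drift $-Bx$ has stationary density $\gamma=N(0,\Sigma)$, where $B\Sigma+\Sigma B^\top=2I$. For $A\subseteq W$, let $\iota:\mathbb R^A\to\mathbb R^W$ be extension by zero, and put
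$$K=\Sigma^{-1},\qquad C=2K-B=\Sigma B^\top K,\qquad M_t=\Sigma\,e^{-tB^\top}\iota\,(\Sigma_{AA})^{-1}.$$
The compact operator argument in the next proof is of the kind used by Shigekawa (1987).

**Lemma 4.** For a vector field $\beta\in C_b^\infty$, let $p$ be the stationary density of $-Bx+\beta$. Each value $\partial^\alpha p_A(y)$ is real analytic on finite-dimensional affine families of $\beta$. The derivative of $\log p_A$ at $\beta=0$ in the direction $\beta$ is
$$\ell(y)=-\int_0^\infty\mathbb E\,Q(M_ty+Z_t)\,dt,\qquad Q=\operatorname{div}\beta-Kx\cdot\beta,\tag{4}$$
where $Z_t$ is a centered Gaussian vector whose covariance is at most $\Sigma$ and does not depend on $y$. If $A=W$, then
$$\Delta\ell-Cy\cdot\nabla\ell=Q.\tag{5}$$

**Proof.** With $p=\rho\gamma$, equation (1) becomes
$$\Delta\rho-Cx\cdot\nabla\rho=\operatorname{div}(\rho\beta)-\rho\,Kx\cdot\beta.$$
For $\rho\in L^2(\gamma)$, let $T_\beta\rho$ be the mean-zero $u\in H^1(\gamma)$ satisfying
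$$\int(B\Sigma\nabla u)\cdot\nabla\varphi\,d\gamma=\int\rho\,\beta\cdot\nabla\varphi\,d\gamma\qquad\text{for all }\varphi\in H^1(\gamma).$$
With $u$ replaced by $\rho$, this is the weak form of the preceding equation. The symmetric part of $B\Sigma$ is $I$, so the Lax–Milgram theorem and the Gaussian Poincaré inequality define $T_\beta$. The operator is linear in $\beta$. It is compact on $L^2(\gamma)$ because $H^1(\gamma)$ embeds compactly.

Suppose that $\rho-T_\beta\rho$ equals a constant $\kappa$. Then $\rho\gamma$ solves (1), has integral $\kappa$, and is Schwartz by (3) and Cauchy–Schwarz. Lemma 2 gives $\rho\gamma=\kappa p$. The case $\kappa=0$ shows that $I-T_\beta$ is injective, hence invertible. The case $\kappa=1$ gives $p=\gamma\,(I-T_\beta)^{-1}1$.

On a finite-dimensional affine family, this expression extends holomorphically to a complex neighborhood of each real parameter. By (3), the extension is locally bounded in the Schwartz space, and so is holomorphic with values in that space. This proves analyticity.

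The derivative of $\rho$ at $\beta=0$ is $\dot\rho=T_\beta1$, the mean-zero solution of (5). The left side of (5) is the generator of the Ornstein–Uhlenbeck process $Y$ with drift $-Cx$, whose stationary law is $\gamma$. The function $Q$ has $\gamma$-mean zero, and it and its derivatives grow at most linearly. Hence
$$\dot\rho(x)=-\int_0^\infty\mathbb E[Q(Y_t)\mid Y_0=x]\,dt,$$
with an exponentially decaying integrand. Finally, $\ell(y)=\mathbb E_\gamma[\dot\rho\mid X_A=y]$. For stationary $Y$, the law of $Y_t$ given $(Y_0)_A=y$ is Gaussian with mean $M_ty$ and a covariance at most $\Sigma$ that does not depend on $y$. This gives (4). ∎

For the next three lemmas, fix a linked set $A$ with $n=|A|\ge2$, and let $W=\mathrm{an}(A)$. For each node of $W\setminus A$, select the first edge of a shortest directed path from it to $A$. These edges form a forest. Extend it to a spanning tree $\mathcal T$ of the skeleton of $\mathcal G[W]$, giving each edge an orientation that it has in $\mathcal G$. Then $\mathcal T$ is a DAG in which every node is an ancestor of $A$, so $A$ is also linked in $\mathcal T$.

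Let $\mathcal B$ be the space of matrices with $B_{ij}=0$ unless $i=j$ or $j\to i$ in $\mathcal T$. The eigenvalues of such a matrix are its diagonal entries. We use the following case of the main theorem of Boege et al. (2025):

> If $A$ is linked in $\mathcal T$ and $a,b\in A$ are distinct, then some stable linear drift respecting $\mathcal T$ has a stationary law in which $X_a$ and $X_b$ are dependent given $X_{A\setminus\{a,b\}}$.

Consequently, every entry of $(\Sigma_{AA})^{-1}$ is a nonzero rational function on $\mathcal B$.

For $y\in\mathbb R^A$, write $x(t)=M_ty$. For an edge $e=(j\to i)$ of $\mathcal T$, let $\pi_e$ be the projection onto the coordinates $(i,j)$. Define $\xi^e(y,t)\in\mathbb R^A$ by
$$\xi^e_a(y,t)=\dot x_i(t)(M_t)_{ja}-\dot x_j(t)(M_t)_{ia}.$$
Up to sign, this is the Jacobian determinant of $(y_a,t)\mapsto\pi_eM_ty$.

**Lemma 5.** There is a matrix $B\in\mathcal B$ with negative entries on the edges of $\mathcal T$ and $\sum_{i,j\in W}|B_{ij}-\Lambda_{ij}|<\frac12\min_v\lambda_v$, for which no $\xi_a^e$ vanishes identically in $(y,t)$.

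**Proof.** Consider two conditions:

- (i) No entry of $M_t$ vanishes identically in $t$.
- (ii) For each edge $j\to i$, rows $i$ and $j$ of $M_t$ are linearly independent as functions of $t$.

The Taylor coefficients of $M_t$ at $t=0$ are rational in $B$. So if an instance of (i) or (ii) holds for one $B\in\mathcal B$ with positive diagonal, it holds outside a proper algebraic subset of $\mathcal B$.

For the entry $(k,a)$ in (i), take a sink $b$ of $\mathcal T$ that descends from $k$. Then $b\in A$ and $Be_b=B_{bb}e_b$. Suppose that the diagonal entries are distinct, and let $\omega$ be the corresponding left eigenvector, with $\omega_b=1$. The coefficient of $e^{-tB_{bb}}$ in $(M_t)_{ka}$ is
$$(\Sigma\omega)_k\,\big((\Sigma_{AA})^{-1}\big)_{ba}.$$
The second factor is a nonzero rational function. To see that the first is too, take negative edge entries and let $B_{bb}$ be the smallest diagonal entry. Then $e^{-tB}$, the matrix $\Sigma=2\int_0^\infty e^{-tB}e^{-tB^\top}dt$, and the vector $\omega=\lim_{t\to\infty}e^{tB_{bb}}e^{-tB^\top}e_b$ are entrywise nonnegative. Also $\Sigma_{kb}>0$, so $(\Sigma\omega)_k>0$.

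For (ii), extend $j\to i$ to a directed path ending at some $b\in A$. Give nonzero weights only to the edges of this path, and take $y=\Sigma_{AA}e_b$. Then $x(t)=\Sigma e^{-tB^\top}e_b$. The coordinates of $e^{-tB^\top}e_b$ along the path vanish at $t=0$ to distinct orders, and the remaining coordinates are zero. The block of $\Sigma$ on the path is invertible, so $x_i$ and $x_j$ are linearly independent.

We can therefore choose $B$ in the stated open set satisfying (i) and (ii). Suppose that $\xi^e_a\equiv0$. Taking $y=e_a$ shows that the analytic curve $\pi_eM_te_a$ is parallel to its derivative. It is nonzero by (i), so it spans a fixed line. For every $y$, the vector $\pi_e\dot M_ty$ must then lie in this line. So does $\pi_eM_ty$, since it tends to zero. This contradicts (ii). ∎

Fix this $B$. Call a set *rigid* if it is linked and ancestral and induces a subgraph of $\mathcal G$ with no hub. A *grid with $N$ levels* is a product $\Gamma=\prod_{a\in A}\Gamma_a\subset\mathbb R^A$ with $|\Gamma_a|=N$. Write
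$$s=\nabla\log p_A,\qquad r=\Delta p_A/p_A.$$

**Lemma 6.** For every $N$ there is a grid $\Gamma$ with $N$ levels that has the following property. Let the drift range over $-Bx+\beta$, with $\beta\in C_b^\infty$ respecting $\mathcal G[W]$.

1. If $A$ is rigid, the resulting arrays $(s(y))_{y\in\Gamma}$ form a set with nonempty interior.
2. If $A$ is not rigid, the same holds for the arrays $(s(y),r(y))_{y\in\Gamma}$.

**Proof.** We have $r=\Delta\log p_A+|s|^2$. By Lemma 4 and the submersion theorem, it suffices to show that $\beta\mapsto(\nabla\ell(y))_y$ is onto in the first case, and that $\beta\mapsto(\nabla\ell(y),\Delta\ell(y))_y$ is onto in the second. We construct a grid $\Gamma$ and prove this for $R\Gamma$ with $R$ large.

*Choice of grid.* Take $\Gamma$ inside the open cone where $\eta=(\Sigma_{AA})^{-1}y$ has positive entries. The edge entries of $B$ are negative and every node is an ancestor of $A$. Hence $x(t)$ is entrywise positive for $t\ge0$, and $Kx(t)=e^{-tB^\top}\iota\eta$ is entrywise positive for $t>0$. Each $x_k(t)$ is a positive exponential polynomial with real exponents that tends to zero. For all large $t$, therefore, $\dot x_k(t)<0$ and the value $x_k(t)$ is taken at no other time.

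Consider the planar curves $z^e_y(t)=\pi_eM_ty$ for $t\ge0$. Two distinct grid points $y,y'$ use different levels in some coordinate $a$. For almost every choice of the other levels, Lemma 5 shows that the analytic map $(y_a,t)\mapsto z^e_y(t)$ has a Jacobian that is nonzero almost everywhere. It thus pulls null sets back to null sets. The image of $z^e_{y'}$ is null and does not depend on $y_a$. By Fubini's theorem, for almost every grid the point $z^e_y(t)$ avoids this image for almost every $t$.

Fix such a grid. For each $y\in\Gamma$ we can now choose $t_y>0$ such that all $\dot x_k(t_y)$ are nonzero and, for every edge $e$,
$$z^e_{y'}(t)=z^e_y(t_y),\quad y'\in\Gamma,\ t\ge0\quad\Longrightarrow\quad(y',t)=(y,t_y).\tag{6}$$

*A perturbation for one grid point.* Fix $y$ and $e=(j\to i)$, and abbreviate $\pi=\pi_e$ and $z=z^e_y$. Choose a short interval $J\subset(0,\infty)$ around $t_y$ and a function $\phi\in C_c^\infty(\mathbb R^2)$ with
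$$\phi=0\text{ on }z(J),\qquad\nabla\phi(z(t_y))=(-\dot x_j(t_y),\dot x_i(t_y)).$$
All the curves tend to the origin, and $z(t_y)\ne0$. By (6), there is a smooth bump $\chi\ge0$ with $\chi(z(t_y))>0$ whose support contains $z^e_{y'}(t)$ only when $y'=y$ and $t\in J$. For $\psi\in\{\sin,\cos\}$ and $R\ge1$, we use the oscillatory form familiar from geometric optics,
$$\beta_R(x)=R^{-1}\chi(\pi x/R)\,\psi\big(R\,\phi(\pi x/R)\big)\,e_i.$$
This field respects $\mathcal G[W]$, and every derivative of $R\beta_R$ is bounded uniformly in $R$. Let $Q_R$ and $\ell_R$ be the corresponding functions in (4).

Fix $y'\in\Gamma$, $t$ and $Z_t$. As $R\to\infty$, the function
$$\delta\mapsto-Q_R(RM_ty'+M_t\delta+Z_t)$$
converges locally uniformly, with all derivatives. The limit is zero unless $y'=y$ and $t\in J$. In that case $\phi(z(t))=0$, so the limit is
$$(Kx(t))_i\,\chi(z(t))\,\psi\big(\nabla\phi(z(t))\cdot\pi(M_t\delta+Z_t)\big).$$
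The first and second derivatives at $\delta=0$ are bounded by $c\|M_t\|(1+|Z_t|)$, uniformly in $R$. Since $\|M_t\|$ decays exponentially, dominated convergence applies to the derivatives of (4).

For a centered Gaussian $\zeta$ of variance $\sigma^2$, we have $\mathbb E\psi(u+\zeta)=e^{-\sigma^2/2}\psi(u)$. It follows that $(\nabla\ell_R,\Delta\ell_R)(Ry')\to0$ for $y'\ne y$, while
$$(\nabla\ell_R,\Delta\ell_R)(Ry)\longrightarrow\int_Jm(t)\big(\psi'(0)\,\tilde\xi(t),\ \psi''(0)\,|\tilde\xi(t)|^2\big)\,dt.\tag{7}$$
Here $\tilde\xi(t)=M_t^\top\pi^\top\nabla\phi(z(t))$, so that $\tilde\xi(t_y)=\xi^e(y,t_y)$. The weight is
$$m(t)=(Kx(t))_i\,\chi(z(t))\,e^{-\sigma(t)^2/2},$$
where $\sigma(t)^2$ is the variance of $\nabla\phi(z(t))\cdot\pi Z_t$. It is nonnegative, and it is positive near $t_y$.

*The span of the responses.* Let $\mathcal E_R\subseteq(\mathbb R^A\times\mathbb R)^\Gamma$ be spanned by the responses on $R\Gamma$ to all these perturbations. The limits as $R\to\infty$ of vectors chosen from $\mathcal E_R$ form a linear space $\mathcal E_\infty$, and $\dim\mathcal E_R\ge\dim\mathcal E_\infty$ for large $R$. Divide (7) by $\int m$ and shrink the support of $\chi$. This shows that $\mathcal E_\infty$ contains the vectors supported at $y$ with values
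$$(\xi^e(y,t_y),0)\qquad\text{and}\qquad(0,|\xi^e(y,t_y)|^2).$$

Suppose that $\delta\in\mathbb R^A$ is orthogonal to $\xi^e(y,t_y)$ for every $e$. Then the ratio $(M_{t_y}\delta)_k/\dot x_k(t_y)$ agrees at the two ends of each edge, and so equals a constant $\alpha$. Cancelling the invertible factor $\Sigma e^{-t_yB^\top}$ gives
$$\iota(\Sigma_{AA})^{-1}\delta=-\alpha B^\top\iota\eta.\tag{8}$$
Thus $\alpha$ determines $\delta$, and the vectors $\xi^e(y,t_y)$ span at least $n-1\ge1$ dimensions. In particular, $\mathcal E_\infty$ contains the vector supported at $y$ with value $(0,1)$.

Suppose that $A$ is not ancestral. Then some $k\notin A$ has a child in $A$ in the tree $\mathcal T$. Coordinate $k$ of (8) reads $0=-\alpha\sum_{a\in A}B_{ak}\eta_a$, and the sum is negative. Hence $\alpha=0$ and $\delta=0$. So $\mathcal E_R$ is the whole space for large $R$.

Suppose instead that $A$ is ancestral. Then $W=A$, $M_0=I$, and $\dim\mathcal E_R\ge n|\Gamma|$ for large $R$. Our perturbations vanish near $R\Gamma$ because $0\notin J$. By (5), their responses satisfy $\Delta\ell=Cy\cdot\nabla\ell$ at each point $y$ of $R\Gamma$. Hence $\mathcal E_R$ is exactly the subspace defined by these equations, and it projects onto the gradient coordinates. This settles the rigid case.

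Finally, if $A$ is ancestral and $\mathcal G[A]$ has a hub $v$, then $\beta_v$ may depend on all coordinates. The values of $Q$ on $R\Gamma$ can then be prescribed freely, and (5) supplies the remaining $|\Gamma|$ dimensions. ∎

Next we show that unconstrained values on a grid admit no relation of the kind that (1) would impose. Let $\mathcal A$ be the space of functions on $\Gamma$ that are sums of functions each omitting at least one coordinate. Then $\dim\mathcal A\le nN^{n-1}$.

**Lemma 7.** Let $N=n(n+1)+1$, and consider unknowns $(u,u_0)\in\mathcal A^n\times\mathcal A$. There are nonzero polynomials $P_0$ in $(s(y))_y$ and $P_1$ in $(s(y),r(y))_y$ such that:

1. If $P_0\ne0$, the system $u(y)\cdot s(y)+u_0(y)=0$, $y\in\Gamma$, has only the zero solution.
2. If $P_1\ne0$, the system $u(y)\cdot s(y)+u_0(y)=r(y)$, $y\in\Gamma$, has no solution.

**Proof.** Treat the entries of the $s(y)$ as indeterminates, and solve the homogeneous system over their field of rational functions. Let $Y$ be the set of grid points at which some solution is nonzero. Permuting the levels of each axis, together with the indeterminates, preserves the system and acts transitively on $\Gamma$. Hence $Y$ is empty or equals $\Gamma$.

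Now impose the equations one at a time. Before the equation at $y$ is imposed, the solution space has a basis that does not involve $s(y)$. If $y\in Y$, some member of this basis is nonzero at $y$. That member violates the new equation, because the entries of $s(y)$ are new indeterminates. The dimension therefore drops at every $y\in Y$, so
$$|Y|\le(n+1)nN^{n-1}<N^n.$$
Thus $Y$ is empty and the coefficient matrix has full column rank. Let $P_0$ be a nonzero maximal minor.

The matrix has more rows than columns, so it keeps full column rank when a column $r$ of new indeterminates is appended. Let $P_1$ be a nonzero maximal minor of the enlarged matrix. ∎

**Theorem 8 (Hidden Causes).** For every directed graph $\mathcal G$ there is a generic set $\mathcal F^*$ with the following property. Let $h\in\mathcal F^*$ and let $A\subseteq V$ be linked. Suppose that $p^h_A$ has a drift $g$ respecting a directed graph $\mathcal H$ on $A$ with no hub. Then $A$ is ancestral in $\mathcal G$, $g=f^h_A$, and $\mathcal G[A]\subseteq\mathcal H$.

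**Proof.** The hypothesis forces $|A|\ge2$. For each linked set of at least two nodes, take $N$ from Lemma 7 and $\Gamma$ from Lemma 6. Put $P=P_0$ if $A$ is rigid and $P=P_1$ otherwise. For $\tau\in\mathbb Q^A$, let $\Psi_{A,\tau}(h)$ be $P$ evaluated at the values of $s$ and $r$ for $p^h_A$ on $\Gamma+\tau$.

This function is continuous by Lemma 2. It is analytic on finite-dimensional affine subspaces by Lemma 4, applied on $V$ with the matrix $\Lambda$. To show that it is a witness, we must find a point of $\mathcal F_c$ where it is nonzero.

By Lemma 6, $P$ is nonzero on $\Gamma$ for some drift $-Bx+\beta$ on $\mathbb R^W$. Its translate $f^*$ by $\iota\tau$ makes $P$ nonzero on $\Gamma+\tau$. Take smooth compactly supported cutoffs $0\le\chi_v\le1$ that equal one near the origin, and set
$$h^{(m)}_v(x)=\chi_v(x_{\mathrm{Pa}(v)}/m)\,\big(f^*_v(x)+\lambda_vx_v\big)\qquad(v\in W).$$
Put $h_v^{(m)}=0$ for $v\notin W$. Then $h^{(m)}\in\mathcal F_c$, and its derivatives of positive order are bounded uniformly in $m$. The bound in Lemma 5 gives $|h^{(m)}(x)|\le\frac12(\min_v\lambda_v)|x_W|+c$.

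The fields $f_W^{h^{(m)}}$ are therefore tame with common constants, and they converge locally uniformly to $f^*$. By Lemma 2, $\Psi_{A,\tau}(h^{(m)})\ne0$ for large $m$.

Define $\mathcal F^*$ by these witnesses together with the witnesses $\partial_jh_i(0)$, one for each edge $j\to i$ of $\mathcal G$. Let $h$, $A$ and $g$ be as in the statement. Dividing (1) by $p^h_A$ gives
$$r=g\cdot s+\operatorname{div}g.$$
Since $\mathcal H$ has no hub, the components of $g$ and its divergence restrict to members of $\mathcal A$ on every grid. If $A$ were not rigid, this would contradict part 2 of Lemma 7.

So $A$ is rigid, and $f^h_A$ is also a drift for $p^h_A$ that respects a graph with no hub. The difference $u=g-f^h_A$ satisfies $u\cdot s+\operatorname{div}u=0$. By part 1 of Lemma 7, it vanishes on every $\Gamma+\tau$, and hence everywhere by continuity. Finally, $\partial_jh_i(0)\ne0$ for each edge $j\to i$ of $\mathcal G$, so $\mathcal G[A]\subseteq\mathcal H$. ∎

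The theorem allows rigid sets to be recognized from observed marginals, whatever the number and arrangement of the hidden nodes.

**Corollary 9.** Let $h\in\mathcal F^*$. A nonempty set $A$ is linked if and only if $p_A^h$ does not factorize over a nontrivial partition of $A$. A linked set is rigid if and only if $p^h_A$ has a drift respecting a graph with no hub. In that case $f^h_A$ is the only such drift.

**Proof.** A set that is not linked factorizes by Lemma 2. Suppose that a linked set factorizes into two parts. Then $\nabla\log p^h_A$ is a drift respecting a graph with no edges between the parts. By Theorem 8, $A$ is ancestral and $\mathcal G[A]$ is disconnected, which is impossible for a linked set. The other claims follow directly from Theorem 8 and Lemma 2. ∎

### 2.2 Acyclic Explanations of Partially Observed Systems

We now remove the assumptions of linkedness and absence of hubs, for acyclic candidate graphs. Two reductions are needed. The second solves (1) along one coordinate, in line with the result of Schwank and Drton (2026a) that a complete DAG can generate any sufficiently smooth density. By convention, the marginal on the empty set belongs to the model of the graph with no nodes.

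**Lemma 10.** Let $q$ be a regular density on $\mathbb R^A$ and let $\mathcal H$ be a DAG on $A$.

1. If $q=\prod_kq_{A_k}$ for a partition $(A_k)$ of $A$, then $q\in\mathcal M(\mathcal H)$ if and only if $q_{A_k}\in\mathcal M(\mathcal H[A_k])$ for every $k$.
2. If $v$ is a hub of $\mathcal H$ and $A'=A\setminus\{v\}$, then $q\in\mathcal M(\mathcal H)$ if and only if $q_{A'}\in\mathcal M(\mathcal H[A'])$.

**Proof.** For part 1, drifts for the factors combine into a drift for the product. Conversely, let $g$ be a drift for $q$ respecting $\mathcal H$. Integrating (1) shows that the functions $\mathbb E_q[g_u\mid X_{A_k}]$, for $u\in A_k$, form a drift for $q_{A_k}$. By independence, each depends only on the coordinates in $\mathrm{Pa}_{\mathcal H}(u)\cap A_k$.

For part 2, a hub of a DAG is a sink. Thus $A'$ is ancestral in $\mathcal H$, and Lemma 2 gives one direction.

For the other, let $g$ be a drift for $q_{A'}$ respecting $\mathcal H[A']$, and put $\kappa=q/q_{A'}$. Regularity gives $|\partial^\alpha\kappa|\le c_\alpha(1+|x|)^{|\alpha|}\kappa$. Together with (2), this yields
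$$(1+|x|^2)^{m/2}\kappa(x)\le\int\Big|\partial_v\big[(1+|x|^2)^{m/2}\kappa\big]\Big|\,dx_v\le c_m(1+|x_{A'}|)^{m+1}.$$
Hence $g_uq=(g_uq_{A'})\kappa$ is Schwartz for every $u\in A'$. The function
$$F=\Delta q-\sum_{u\in A'}\partial_u(g_uq)$$
is then Schwartz, and $\int F\,dx_v=0$ by (1) for $q_{A'}$. Its antiderivative $\int_{-\infty}^{x_v}F$ is therefore Schwartz as well. Setting $g_v=q^{-1}\int_{-\infty}^{x_v}F$ extends $g$ to a drift for $q$ respecting $\mathcal H$. ∎

Algorithm 1 applies these reductions for as long as possible. Blocks are always computed from the unconditional dependence graph of the full graph $\mathcal G$, so hidden and deleted nodes still count as common ancestors. The algorithm runs in polynomial time.

> **Algorithm 1:** `explains`$(\mathcal G,\mathcal H)$
>
> **input:** a directed graph $\mathcal G$ on $V$ and a DAG $\mathcal H$ on $O\subseteq V$
>
> **output:** accept or reject
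>
> 1. Set $A:=O$.
> 2. While some block $A'$ of $A$ contains a node $v$ with $A'\subseteq\mathrm{Pa}_{\mathcal H}(v)$, delete $v$ from $A$.
> 3. Accept if $A$ is ancestral in $\mathcal G$ and $\mathcal G[A]\subseteq\mathcal H[A]$. Otherwise reject.

**Theorem 11.** Let $\mathcal G$ be a directed graph on $V$, and let $\mathcal H$ be a DAG on $O\subseteq V$.

1. If Algorithm 1 accepts, then $p_O\in\mathcal M(\mathcal H)$ for every $p\in\mathcal M(\mathcal G)$.
2. If it rejects, then $p^h_O\notin\mathcal M(\mathcal H)$ for every $h$ in the generic set $\mathcal F^*$.

**Proof.** Let $p\in\mathcal M(\mathcal G)$, and consider a deletion of $v$ from a block $A'$. By Lemma 2,
$$p_A=p_{A'}\,p_{A\setminus A'},\qquad p_{A\setminus\{v\}}=p_{A'\setminus\{v\}}\,p_{A\setminus A'}.$$
Since $v$ is a hub of $\mathcal H[A']$, Lemma 10 shows that the deletion does not change the truth value of
$$p_A\in\mathcal M(\mathcal H[A]).\tag{9}$$

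If the algorithm accepts, then the final set satisfies $p_A\in\mathcal M(\mathcal G[A])\subseteq\mathcal M(\mathcal H[A])$. This proves part 1.

Suppose now that $p^h_O\in\mathcal M(\mathcal H)$ for some $h\in\mathcal F^*$. Then (9) holds for the final set $A$, and by Lemma 10 it holds for each block $A'$ of $A$. No $\mathcal H[A']$ has a hub, because the loop has ended. By Theorem 8, each $A'$ is ancestral and $\mathcal G[A']\subseteq\mathcal H[A']$. Every edge of $\mathcal G[A]$ lies within a block, so the algorithm accepts. ∎

For example, let node $0$ be hidden. If $\mathcal G$ is $0\to1\to2\to3$, then only complete DAGs explain a generic observed distribution, although the hidden node has a single child. If $\mathcal G$ is $0\to1\to3\leftarrow2$, then $1\to3\leftarrow2$ always explains it.

### 2.3 Inclusion and Equivalence of DAG Models

With $O=V$, Theorem 11 decides whether one DAG model is contained in another. The same relation can be described by local moves.

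**Definition 12.** A node of a DAG $\mathcal D$ is *saturated* if it is adjacent to every other node with which it has a common ancestor. An edge $v\to w$ is *fully covered* if $\mathrm{pa}(w)=\mathrm{Pa}(v)$ and every node of $\mathrm{de}(v)$ is saturated.

The first condition says that the edge is covered in the sense of Chickering (1995). The second is what distinguishes diffusions from Bayesian networks.

**Lemma 13.** If $\mathcal D'$ is obtained from a DAG $\mathcal D$ by reversing a fully covered edge, then $\mathcal D'$ is a DAG and $\mathcal M(\mathcal D)=\mathcal M(\mathcal D')$.

**Proof.** Let the edge be $v\to w$. The descendants of $v$ are saturated and share an ancestor, so they are pairwise adjacent. Since $\mathrm{pa}(w)=\mathrm{Pa}(v)$, their topological order has the form $v,w,u_1,\dots,u_m$. Thus $v$ and $w$ have the same parents and children apart from each other. It follows that $\mathcal D'$ is $\mathcal D$ with the labels $v$ and $w$ exchanged. So $\mathcal D'$ is a DAG in which $w\to v$ is fully covered, and it suffices to prove $\mathcal M(\mathcal D)\subseteq\mathcal M(\mathcal D')$.

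Let $u\in\mathrm{de}(v)$. Saturation implies that $\mathrm{Pa}(u)=\mathrm{an}(u)$, and that every edge leaving $\mathrm{an}(u)$ ends at a proper descendant of $u$. Once these descendants are deleted, $\mathrm{an}(u)$ is a block of the remaining set.

We may therefore perform the deletions of Algorithm 1 for $(\mathcal D,\mathcal D')$ in the order $u_m,\dots,u_1$. Now $\mathrm{an}_{\mathcal D}(w)=\mathrm{Pa}_{\mathcal D'}(v)$ is a block, so we may delete $v$. The block of $w$ then lies in $\mathrm{an}_{\mathcal D}(w)\setminus\{v\}=\mathrm{Pa}_{\mathcal D'}(w)$, so we may delete $w$.

The remaining set is ancestral, and the two DAGs agree on it. Hence (9) holds there for every $p\in\mathcal M(\mathcal D)$. Deletions do not change its truth value, so it holds on $V$. ∎

**Theorem 14 (Transformational Characterization).** Let $\mathcal D$ and $\mathcal D'$ be DAGs on $V$.

1. $\mathcal M(\mathcal D)\subseteq\mathcal M(\mathcal D')$ if and only if a sequence of DAGs leads from $\mathcal D$ to $\mathcal D'$ in which each step inserts an edge or reverses a fully covered edge.
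2. $\mathcal M(\mathcal D)=\mathcal M(\mathcal D')$ if and only if there is such a sequence consisting only of reversals.

**Proof.** Write $\mathcal D\preceq\mathcal D'$ if there is a sequence as in part 1. Insertions can only enlarge the model, so Lemma 13 proves both "if" statements.

For a DAG $\mathcal K$ and an ordered list $S$ of new nodes, let $\mathcal K\oplus S$ be obtained by appending the nodes of $S$ in order, each as a child of all earlier nodes. Three observations follow from Definition 12:

- A move in one part of a disjoint union is a move in the union.
- A move in $\mathcal K$ is a move in $\mathcal K\oplus S$. Indeed, the new nodes are adjacent to all others, and the ancestors of the old nodes are unchanged.
- The edge between consecutive members of $S$ is fully covered, so $S$ can be reordered arbitrarily.

Assume that $\mathcal M(\mathcal D)\subseteq\mathcal M(\mathcal D')$, and argue by induction on $|V|$. Start from $A=V$. As long as $A$ is linked in $\mathcal D$ and $\mathcal D'[A]$ has a hub, delete that hub. At the end, $\mathcal D'=\mathcal D'[A]\oplus S$ for a listing $S$ of the deleted nodes. Let $A_1,\dots,A_m$ be the blocks of $A$ with respect to $\mathcal D$. By Lemmas 2 and 10,
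$$p_{A_k}\in\mathcal M(\mathcal D'[A_k])\qquad\text{for all }p\in\mathcal M(\mathcal D)\text{ and all }k.\tag{10}$$

Suppose first that $m\le1$. Either $A$ is empty, or it is linked and $\mathcal D'[A]$ has no hub. In the latter case, apply Theorem 8 to (10) with a generic $p^h$. In both cases, $A$ is ancestral in $\mathcal D$ and $\mathcal D[A]\subseteq\mathcal D'[A]$. If $S'$ lists $S$ in a topological order of $\mathcal D$, then
$$\mathcal D\subseteq\mathcal D'[A]\oplus S'\preceq\mathcal D'.$$

Suppose now that $m\ge2$. The sets $W_k=\mathrm{an}_{\mathcal D}(A_k)$ are disjoint, and so are proper subsets of $V$. List $S_k=W_k\setminus A_k\subseteq S$ in any order, and put $\mathcal D_k=\mathcal D'[A_k]\oplus S_k$.

Every $q\in\mathcal M(\mathcal D[W_k])$ is a marginal of a member of $\mathcal M(\mathcal D)$, namely its product with standard Gaussian densities. By (10) and part 2 of Lemma 10, $q\in\mathcal M(\mathcal D_k)$. The induction hypothesis gives $\mathcal D[W_k]\preceq\mathcal D_k$.

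Let $S_0$ list $V\setminus\bigcup_kW_k$ in a topological order of $\mathcal D$. Then $S_0,\dots,S_m$ partition $S$, and the three observations give
$$\mathcal D\subseteq\Big(\bigsqcup_k\mathcal D[W_k]\Big)\oplus S_0\preceq\Big(\bigsqcup_k\mathcal D_k\Big)\oplus S_0\subseteq\mathcal D'[A]\oplus(S_1,\dots,S_m,S_0)\preceq\mathcal D'.$$
This proves part 1.

If the models are equal, then part 1 applies in both directions. The two DAGs therefore have the same number of edges, and the sequence contains no insertion. ∎

These classes differ from the linear ones. Take the DAG with the edge $1\to2$ and with edges from both $1$ and $2$ to each of $3$ and $4$. The edge $1\to2$ is super-covered, so Gaussian models cannot orient it (Améndola et al., 2025, Theorem 3.7). However, $3$ and $4$ are not saturated, so no edge is fully covered. The DAG is thus alone in its nonparametric equivalence class.

## 3. Discussion

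A single stationary distribution carries much more causal information than its conditional independences reveal. Generically, it identifies every rigid set of observed variables together with its mechanisms, and it certifies that such a set has no hidden cause (Corollary 9). Theorem 11 describes all remaining ambiguity among acyclic explanations on the observed nodes. Theorem 14 supplies moves of the kind on which Greedy Equivalence Search is built for Bayesian networks (Chickering, 2002), which suggests developing a similar search for diffusions.

Our results concern population distributions with known noise, and genericity refers to bounded smooth perturbations of a linear restoring drift. We give no finite-sample rates. Candidate graphs that have both a hub and a directed cycle are not covered by Theorems 8 and 11. We also do not recover mechanisms downstream of a hidden node. Both cases lead to integral equations in place of the pointwise systems of Lemma 7, and they remain open.
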